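# Minimax Prediction without the Reproducing Kernel in Functional Linear Regression with Functional Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional PCA, partial least squares and many other methods use the predictor curves only through their $L_2$ inner products. We determine how much the best such method loses against the reproducing kernel Hilbert space (RKHS) approach in Gaussian function-on-function regression. For an arbitrary covariance kernel, reproducing kernel and noise covariance, its minimax prediction risk is given by an explicit formula, up to one logarithmic factor and an $O(1/n)$ term. Unlike the RKHS rate, this risk depends on the effective dimension $d$ of the noise curve. For Brownian predictors and Sobolev smoothness $m$, its exact order is $n^{-(2m+2)/(2m+3)}+(nd)^{-3/4}$. When the covariance eigenvalues decay like $j^{-a}$, one such method is optimal for all reproducing kernels at once if and only if $d\gtrsim n^{1/a}$. The main tool is an entrywise coupling of sample and population principal components that needs no condition on the eigenvalues.

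**Keywords:** Equivariance; Functional PCA; Functional response; Minimax convergence rate; Sample eigenvectors.

## 1 Introduction

Estimators for functional linear regression fall into two broad families. The first lets the observed curves choose a basis. It includes functional PCA (Hall and Horowitz, 2007; Crambes and Mas, 2013) and partial least squares (Delaigle and Hall, 2012). The second prescribes a reproducing kernel $K$ and penalizes the norm of the coefficient in the space $H_K$ (Yuan and Cai, 2010; Cai and Yuan, 2012; Lian, 2015; Sun et al., 2018).

We compare the two families in the model
$$Y(t)=\int_0^1\beta(t,s)X(s)\,ds+\epsilon(t),\qquad\text{or}\qquad Y=BX+\epsilon,\tag{1}$$
from which $n$ independent pairs $(X_i,Y_i)$ are observed. Let $\Gamma=\sum_j\gamma_j\varphi_j\otimes\varphi_j$ be the covariance operator of $X$, and write $T=K^{1/2}\Gamma K^{1/2}=\sum_js_je_j\otimes e_j$, with eigenvalues in decreasing order. Lian (2015) showed that the RKHS estimator predicts at the same rate as for a scalar response, however $K$ and $\Gamma$ are aligned. This rate is $n^{-2r/(2r+1)}$ when $s_j\asymp j^{-2r}$.

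Lian's objection to functional PCA is that smoothness of $\beta$ does not force $\|B\varphi_j\|$ to decay quickly, and the resulting loss is shown by simulation. This leaves two questions. Is the loss a defect of one estimator or of the whole first family? And does it matter that the response is a curve?

We call a predictor *coordinate-free* if it uses the predictor curves only through their inner products. We show that the minimax risk of such predictors over the RKHS ball has three parts: the RKHS rate, a cost of learning the signs of the eigenfunctions $\varphi_j$, and a cost of their mixing in the sample eigenfunctions. The first part depends on the noise covariance $\Sigma$ only through its trace. The other two also depend on how the noise is spread, and in particular on its effective dimension
$$d=\operatorname{tr}\Sigma/\|\Sigma\|_{op}.$$
For bounded $d$, the whole first family can be polynomially suboptimal. As $d$ grows, the responses supply the information that $K$ would have supplied, and eventually knowledge of $K$ no longer improves the rate. Independent errors of equal variance at $d$ grid points, as in Lian's simulations, have effective dimension $d$.

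The closest earlier work is as follows.

- Ng (2004) and Warmuth et al. (2024) prove lower bounds for rotation invariant algorithms under special designs, such as rotationally symmetric ones.
- Wahl (2021) derives lower bounds for principal subspaces by differentiating an equivariance relation, and expresses them through substochastic matrices. Our lower bound uses both ideas.
- For scalar responses, Hucker and Wahl (2022) compare principal component regression with its population version, and Kim et al. (2026) compare it with monotone spectral filters. Lu et al. (2026) study the optimal filter in proportional dimension.
- Limits of eigenvector overlaps go back to Anderson (1963) and Ledoit and Péché (2011). We need a finite-sample bound for every spectrum, and obtain it with the resolvent and martingale methods described in Bai and Silverstein (2010).
- That many tasks help in learning a representation is a known principle (Baxter, 2000; Argyriou et al., 2008). The estimator of Theorem 4 is a form of reduced rank regression (Bunea et al., 2011).

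Section 2 defines the estimators and states the upper and lower bounds. Section 3 derives exact rates in three examples, and Section 4 discusses what remains open. The proofs of the general results are in the Appendix.

We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, $(x\otimes y)g=\langle y,g\rangle x$, and $I\{\cdot\}$ for an indicator. The $L^p$ norm of a random variable or vector is $\|\cdot\|_p$. Outside Section 3, $c$, $C$ and $n_0$ are positive absolute constants. Throughout, $n\ge n_0$.

## 2 Methodology and Convergence Rates

We make three assumptions.

- **(A1)** $X\sim N(0,\Gamma)$, where $\gamma_1\ge\gamma_2\ge\cdots>0$ and $\{\varphi_j\}$ is an orthonormal basis of $L_2$.
- **(A2)** $\epsilon\sim N(0,\Sigma)$ is independent of $X$, and $0<\operatorname{tr}\Sigma<\infty$.
- **(A3)** $B\in\mathcal B_K=\{FK^{1/2}:\|F\|_{HS}\le1\}$, where $K\ne0$ is a bounded nonnegative operator.

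For a reproducing kernel, (A3) says that $\int\|\beta(t,\cdot)\|_{H_K}^2dt\le1$. No decay, spacing or alignment is assumed, and eigenvalues may be tied.

The risk of a prediction $\hat Y$ at an independent copy $X^*$ of $X$ is $\mathcal R(\hat Y,B)=E\|\hat Y-BX^*\|^2$. Formally, $\hat Y$ is coordinate-free if it is a measurable function of $Y_1,\dots,Y_n$, the Gram matrix of $X_1,\dots,X_n,X^*$, and independent randomness. The function may be nonlinear, and it may be chosen with knowledge of $\Gamma$, $K$ and $\Sigma$. This covers functional PCA, partial least squares, $L_2$ ridge regression and smoothers based on the $L_2$ distance, combined with any smoothing of the responses. It excludes the RKHS estimator, which uses $\langle X_i,KX_j\rangle$.

Our object is
$$\mathcal R_n(K)=\inf_{\hat Y\ \text{coordinate-free}}\ \sup_{B\in\mathcal B_K}\mathcal R(\hat Y,B).$$
Put
$$\lambda_n=\max_{m\ge1}\min\Big(s_m,\frac{m\operatorname{tr}\Sigma}{n}\Big),\qquad \eta_n=\frac{\operatorname{tr}\Sigma+\|K\|_{op}\operatorname{tr}\Gamma}{n}.\tag{2}$$
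The minimax risk over all predictors lies between $c\lambda_n$ and $C(\lambda_n+\eta_n)$, as we check in the proofs of Theorems 3 and 4. Thus $\lambda_n$ is the RKHS rate.

The extent to which $n$ curves confuse $\varphi_j$ with $\varphi_k$ is measured by weights $p_{jk}$. Define $\delta_j>0$ and $p_{jk}$ by
$$\sum_{k\ge1}\frac{\gamma_k^2}{(|\gamma_j-\gamma_k|+\delta_j)^2}=n,\qquad p_{jk}=\frac{\gamma_k^2}{n(|\gamma_j-\gamma_k|+\delta_j+\delta_k)^2}.\tag{3}$$
The first equation has a unique solution, and $\sum_kp_{jk}\le1$.

Let $v_j=(n\gamma_j)^{-1/2}(\langle X_i,\varphi_j\rangle)_{i\le n}$. These are independent $N(0,I_n/n)$ vectors. The normalized Gram matrix and its spectral decomposition are
$$G=\big(\langle X_i,X_{i'}\rangle/n\big)_{i,i'\le n}=\sum_j\gamma_jv_jv_j^{\mathsf T}=\sum_{l=1}^n\hat\gamma_lu_lu_l^{\mathsf T}.$$
For Borel sets $A$, define
$$\rho(A)=E\sum_lI\{\hat\gamma_l\in A\},\qquad \nu_j(A)=E\sum_l\langle v_j,u_l\rangle^2I\{\hat\gamma_l\in A\}.$$
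The probability measure $\nu_j$ records where the $j$th population score lands in the sample spectrum. Let $x_0=4\operatorname{tr}\Gamma/n$.

**Proposition 1.** *Under (A1), there are Borel functions $\pi_k:[x_0,\infty)\to[0,1]$ with $\sum_k\pi_k=1$ such that, for all $j$ and $k$,*
$$\int_{[x_0,\infty)}\pi_k\,d\rho\le C,\qquad\int_{[x_0,\infty)}\pi_k\,d\nu_j\le Cp_{jk}.\tag{4}$$

The proposition shares each sample component among the population indices. Index $k$ receives a bounded expected number of components, and these carry at most a fraction $Cp_{jk}$ of the $j$th score. We need this for every pair $(j,k)$ because different scores act in different directions of the response space.

For $\tau>0$ and a nonnegative trace class operator $V$, let
$$\Phi_\tau(V)=\tau\operatorname{tr}\{V(V+\tau)^{-1}\}=\min_W\big\{\|(I-W)V^{1/2}\|_{HS}^2+\tau\|W\|_{HS}^2\big\}.\tag{5}$$
The minimum is attained at $W=V(V+\tau)^{-1}$. Within a factor of two, $\Phi_\tau(V)$ is the sum of the eigenvalues of $V$, each capped at $\tau$. Write
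$$\theta_j=\gamma_j^{1/2}B\varphi_j\in L_2,\qquad V_k=\sum_{j\ne k}p_{jk}\,\theta_j\otimes\theta_j .$$
The *sign cost* and the *mixing cost* of $B$ are
$$\mathcal S_\tau(B)=\sum_k\min(\|\theta_k\|^2,\tau),\qquad\mathcal M_\tau(B)=\sum_k\Phi_\tau(V_k).$$
Let $\mathcal S^-_\tau(B)$ be the part of $\mathcal S_\tau(B)$ that comes from indices with $\|\theta_k\|^2\le\tau$.

Our estimators have two steps. The first estimates $f=(BX_i)_{i\le n}\in\mathbb R^n\otimes L_2$. Its basic form applies to $(Y_i)_{i\le n}$ the smoother
$$H_B=\sum_{l:\hat\gamma_l\ge x_0}u_lu_l^{\mathsf T}\otimes\sum_k\pi_k(\hat\gamma_l)W_k,\tag{6}$$
where $W_k$ attains (5) for $V=V_k+\theta_k\otimes\theta_k$. This is functional PCA with a separate regularization of the response for each component. The second step turns an estimate $\hat f$ into the prediction $\hat Y=\hat BX^*$, where
$$\hat B=\arg\min_{B'}\ \frac1n\sum_i\|\hat f_i-B'X_i\|^2+x_0\|B'\|_{HS}^2.\tag{7}$$
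Both steps are coordinate-free.

We begin with a single coefficient and white noise. Here the predictor may even be chosen with knowledge of $B$.

**Theorem 1.** *Assume (A1) and (A2) with $\Sigma=\sigma^2P$, where $P$ is a projection of any finite rank. Let $B=PB$ be bounded and put $\tau=\sigma^2/n$. Then*
$$c\{\mathcal S_\tau^-(B)+\mathcal M_\tau(B)\}\le\inf_{\hat Y\ \text{coordinate-free}}\mathcal R(\hat Y,B)\le C\Big\{\mathcal S_\tau(B)+\mathcal M_\tau(B)+\frac{\operatorname{tr}\Gamma}{n}\|B\|_{HS}^2\Big\}.$$

We now turn to the RKHS ball and a general $\Sigma$. For integers $0\le\ell\le\log_2n$, let $\tau_\ell=2^{-\ell}\|\Sigma\|_{op}/n$, and let $P_\ell$ be the spectral projection of $\Sigma/n$ for the interval $(\tau_\ell/2,\tau_\ell]$. Let $N_\Sigma$ be the number of nonzero $P_\ell$. Put
$$\bar{\mathcal S}_n=\sup_{B\in\mathcal B_K}\mathcal S_{\tau_0}(B),\qquad\bar{\mathcal M}_n=\sup_{B\in\mathcal B_K}\sum_\ell\mathcal M_{\tau_\ell}(P_\ell B),$$
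$$\lambda_n^+=\lambda_n+\frac{\operatorname{tr}\Sigma}{n}\sum_{j:s_j>\lambda_n}\log\frac{s_j}{\lambda_n},\qquad\Lambda=\log\Big(n+\frac{ns_1}{\|\Sigma\|_{op}}\Big).$$

**Theorem 2.** *Under (A1)–(A3),*
$$\mathcal R_n(K)\le C\big(\lambda_n^++\bar{\mathcal S}_n+\bar{\mathcal M}_n+\eta_n\big).$$

**Theorem 3.** *Under (A1)–(A3),*
$$\mathcal R_n(K)\ge c\big(\lambda_n+\Lambda^{-1}\bar{\mathcal S}_n+N_\Sigma^{-1}\bar{\mathcal M}_n\big).$$
*The factor $\Lambda^{-1}$ can be dropped if the $\varphi_j$ are eigenfunctions of $K$. Moreover, for every $b=K^{1/2}g$ with $\|g\|\le1$,*
$$\mathcal R_n(K)\ge c\sum_k\gamma_k\langle b,\varphi_k\rangle^2\,I\{\gamma_k\langle b,\varphi_k\rangle^2\le\tau_0\}.\tag{8}$$

**Remark 1.** We always have $\lambda_n^+\le C\Lambda\lambda_n$ and $N_\Sigma\le C\Lambda$. Apart from $\eta_n$, the two bounds therefore agree within a factor $C\Lambda$ for every triple $(\Gamma,K,\Sigma)$. If $s_j\asymp j^{-2r}$ then $\lambda_n^+\asymp\lambda_n$, and for white noise $N_\Sigma=1$. No logarithm is lost in the examples below.

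Since $\tau_0=\operatorname{tr}\Sigma/(nd)$, the signs are learned as if the sample size were $nd$. For large $d$, a simple estimator suffices. Let $k_0=\min(n,\lfloor d\rfloor)$, and form the matrix whose $k_0$ rows are the curves $\sum_iu_l(i)Y_i$, $l\le k_0$. Soft-threshold its singular values at $2\sqrt{\operatorname{tr}\Sigma}$, transform back to obtain $\hat f$, and apply (7). This procedure needs only the three numbers $\operatorname{tr}\Gamma$, $\operatorname{tr}\Sigma$ and $d$.

**Theorem 4.** *Under (A1) and (A2), this estimator satisfies, simultaneously for all $K$,*
$$\sup_{B\in\mathcal B_K}\mathcal R(\hat Y,B)\le C\big(\lambda_n+\|K\|_{op}\gamma_{\lfloor d\rfloor+1}+\eta_n\big).$$

When $d\ge n$, the middle term is at most $\eta_n$ for every $\Gamma$.

## 3 Examples

In this section $\operatorname{tr}\Sigma=1$, and $\Sigma$ may change with $n$. Constants may depend on the fixed parameters of an example, but not on $n$ or $\Sigma$.

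### 3.1 Brownian predictors and Sobolev coefficients

Let $X$ be Brownian motion, so that $\gamma_j=\{(j-\frac12)\pi\}^{-2}$ and $\varphi_j(s)=\sqrt2\sin\{(j-\frac12)\pi s\}$. Let $H_K=W_2^m[0,1]$, $m\ge1$, with squared norm $\|b\|^2+\|b^{(m)}\|^2$. Then, for every Gaussian noise,
$$\mathcal R_n(K)\asymp n^{-\frac{2m+2}{2m+3}}+(nd)^{-3/4}.$$

To see this, note that $\langle\Gamma b,b\rangle=\int_0^1(\int_s^1b)^2ds$. The primitives $\int_s^1b$ form a subspace of $W_2^{m+1}$ of codimension one, so $s_j\asymp j^{-2m-2}$. This gives the first term.

Integration by parts shows that $\|K^{1/2}\varphi_j\|\le C/j$. Hence $\|\theta_j\|^2\le Cj^{-4}$ and $\bar{\mathcal S}_n\le C(nd)^{-3/4}$. Also $\sum_{k\ne j}p_{jk}\le Cj^2/n$, so $\Phi_\tau(V)\le\operatorname{tr}V$ gives $\bar{\mathcal M}_n\le C/n$. For the lower bound, apply (8) to $b\equiv1$, for which $\gamma_k\langle b,\varphi_k\rangle^2=2\gamma_k^2$.

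With a fixed noise distribution, no coordinate-free method improves on $n^{-3/4}$, however large $m$ is. The RKHS rate is recovered exactly when $d\gtrsim n^{(2m-1)/(6m+9)}$. For the usual choice $m=2$, this is $d\gtrsim n^{1/7}$.

### 3.2 Kernels with common eigenfunctions

Mixing can cause a polynomial loss even when $K$ and $\Gamma$ commute. Let the noise be white of dimension $d$, so that $\tau=1/(nd)$, and let $\gamma_j=j^{-a}$ with $1<a<2$. Fix $\alpha>1$ and an integer $q>(\alpha+2)/(2-a)$. For each $M=1,2,4,\dots$, place a run of $M$ consecutive indices at $M^q$ by setting $j_i=M^q+i-M$ for $M\le i<2M$. Let
$$K=\sum_ii^{-\alpha}\varphi_{j_i}\otimes\varphi_{j_i}.$$
Then $s_i\asymp i^{-2r}$ with $2r=aq+\alpha$, and $r+1<q<2r$. We claim that
$$\mathcal R_n(K)\asymp n^{-\frac{2r}{2r+1}}+\min\Big\{n^{-\frac{2r}{q+r}},\ (n^2d)^{-\frac{2r}{2q+2r+1}}\Big\}.$$
There are three regimes. The response gives no help until $d\asymp n^{1/(q+r)}$. The risk then falls as a power of $n^2d$, and finally it reaches the RKHS rate.

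Write $D=\min(M,d)$ and $w(M)=M^{q+r}\sqrt{D/d}$, and let $M_*$ solve $w(M_*)=n$. The minimum above equals $M_*^{-2r}$.

For the upper bound, $\bar{\mathcal S}_n\le\min_m(m\tau+s_{m+1})\le2\lambda_n$. Since $|t^a-1|\ge|t-1|$,
$$np_{jk}\le\frac{\gamma_k^2}{(\gamma_j-\gamma_k)^2}\le\frac{j^2}{(k-j)^2}.\tag{9}$$
The run of length $M$ has $\sum\|\theta_j\|^2\le CM^{-2r}$, and it contributes an operator of rank at most $D$ to each $V_k$. Its mixing cost is therefore at most $CM^{-2r}$, and also at most
$$CMD\tau+C\sum_{h\ge1}\min\Big(\frac{M^{2q-2r}}{nh^2},D\tau\Big)\le\frac{CM}{n}+CM^{-2r}\frac{w(M)}n .$$
Use the second bound for $M\le\min(M_*,n^{1/(2r+1)})$ and the first otherwise. Summing over runs, by subadditivity of $\Phi_\tau$, proves the upper bound.

For the lower bound, we may assume $M_*\le n^{1/(2r+1)}$. Take a run with $M\asymp M_*$, and put $J=M^q$ and $h=J^2/n$. Then $M\ll h\ll J$. For $j\asymp J$, splitting the sum in (3) at $|k-j|=\lceil4j^2/n\rceil$ and using (9) gives $\delta_j\le C\gamma_JJ/n$. Hence $p_{jk}\ge c/h$ for $j$ in the run and $M<k-J\le h$.

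Choose $D$ of the $\theta_j$ in the run to be orthogonal vectors in the range of $\Sigma$, each of squared norm $cM^{-2r}/D$, and set all others to zero. Each of these $V_k$ then has $D$ eigenvalues of size at least $cM^{-2r}/(Dh)\asymp\tau$. It follows that $\bar{\mathcal M}_n\ge chD\tau\asymp M^{-2r}$, as claimed.

### 3.3 All kernels at once

Let $\gamma_j\asymp j^{-a}$ with $a>1$. A coordinate-free predictor with maximal risk $O(\lambda_n+1/n)$ on $\mathcal B_K$, uniformly over all $K$ with $\|K\|_{op}\le1$, exists if and only if
$$d\gtrsim n^{1/a}.$$
Sufficiency follows from Theorem 4. For necessity, take $K=b\otimes b$, where $b=J^{-1/2}\sum_{J<k\le2J}\varphi_k$ and $J=\lceil C(nd)^{1/(a+1)}\rceil$ with $C$ large. Then $\lambda_n\le1/n$, whereas (8) gives $\mathcal R_n(K)\ge c(nd)^{-a/(a+1)}$.

## 4 Conclusion

When the reproducing kernel is used, scalar and functional responses have the same minimax rate. Without it they can behave very differently. Misalignment can impose a polynomial loss on every method based on inner products, and a response whose noise has enough effective dimensions removes that loss. Theorems 2 and 3 quantify the transition for arbitrary $\Gamma$, $K$ and $\Sigma$.

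Several limitations remain. The proofs use Gaussian predictors and noise, and for general triples the bounds can differ by a logarithmic factor. The estimator of Theorem 2 is a benchmark: it is tuned with the population operators and searches over a large net. The estimator of Theorem 4 is easy to compute, but we prove it optimal only for large $d$. We do not know how closely a data-driven method can follow $\mathcal R_n(K)$ for intermediate $d$.

## Appendix: Proofs

We use the following properties of $\Phi_\tau$. By the min-max principle, it is increasing in $V$ and does not increase when $V$ is compressed to a subspace. It is subadditive, because $\operatorname{tr}\{V(V+V'+\tau)^{-1}\}\le\operatorname{tr}\{V(V+\tau)^{-1}\}$. Also $\Phi_{\tau/2}\ge\Phi_\tau/2$, and $\Phi_\tau(tV)\le t\Phi_\tau(V)$ for $t\ge1$.

For $z=x+iy$ with $x\ge x_0$ and $y>0$, let $R=(G-z)^{-1}$, $g=n^{-1}E\operatorname{tr}R$ and $\omega=-1/g$. Put
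$$\kappa=\frac1n\sum_k\frac{\gamma_k^2}{|\gamma_k-\omega|^2},\qquad\hat\kappa=\frac1n\int\Big|1+\frac{\omega}{t-z}\Big|^2\rho(dt).$$
The law of $G$ is orthogonally invariant, so $ER=gI$ and $\hat\kappa=|\omega|^2n^{-1}E\|R-ER\|_{HS}^2$. Since $\operatorname{Im}\operatorname{tr}R=y\|R\|_{HS}^2$,
$$\int\frac{\rho(dt)}{|t-z|^2}=\frac{n(1+\hat\kappa)}{|\omega|^2},\qquad\operatorname{Im}\omega=y(1+\hat\kappa).\tag{10}$$

**Lemma 1.** *There are absolute constants $C_0\ge1$ and $\kappa_0>0$, with $C_0\kappa_0\le1/20$, for which the following holds. If $\hat\kappa\le1/10$ and $\kappa+|\omega|^2/(ny^2)\le\kappa_0$, then $|\omega|\ge|z|/4$ and, for all $j$,*
$$\hat\kappa\le C_0\kappa,\qquad\int\Big|1-\frac{\gamma_j-\omega}{t-z}\Big|^2\nu_j(dt)\le C_0\kappa.\tag{11}$$

**Proof.** The constants in this proof do not depend on $\kappa_0$, once it is small.

The probability measure $\rho/n$ has mean $x_0/4$, so it gives mass at least $1/2$ to $\{t\le|z|/2\}$. It gives mass at least $3/5$ to $\{|1+\omega/(t-z)|\le1/2\}$. A point in both sets shows that $|\omega|\ge|z|/4$.

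Rescale $\Gamma$ and $z$ so that $|\omega|=|g|=1$. Then
$$|z|\le4,\quad\operatorname{tr}\Gamma\le n,\quad y\ge n^{-1/2},\quad\operatorname{Im}g\le2y,\quad|1+\gamma_kg|=|\gamma_k-\omega|.$$
Let $G_k=G-\gamma_kv_kv_k^{\mathsf T}$, $R_k=(G_k-z)^{-1}$ and $q_k=v_k^{\mathsf T}R_kv_k$. Note that $\operatorname{Im}q_k=y\|R_kv_k\|^2$. By the Sherman–Morrison formula, $R-R_k$ has rank one and norm
$$D_k=\frac{\gamma_k\|R_kv_k\|^2}{|1+\gamma_kq_k|}\le\frac1y.$$
Consequently
$$|\gamma_k-\omega|D_k\le\gamma_k\|R_kv_k\|^2+\gamma_k|q_k-g|D_k\le2\gamma_k(1+|q_k-g|/y).$$
With $Q=\sup_k\|q_k-g\|_8$, which is finite, this gives
$$\frac1n\sum_k\|D_k\|_8^2\le4\kappa(1+Q/y)^2.\tag{12}$$

Let $\hat g=n^{-1}\operatorname{tr}R$, and reveal $v_1,v_2,\dots$ in turn. Since $R_k$ is independent of $v_k$, the $k$th martingale difference of $\hat g$ has $L^8$ norm at most $2\|D_k\|_8/n$. The inequalities of Burkholder and Minkowski give
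$$\|\hat g-g\|_8\le C\sqrt{\kappa/n}\,(1+Q/y)\le C\sqrt\kappa\,(n^{-1/2}+Q).$$
Given $R_k$, the centered Gaussian quadratic form $q_k-n^{-1}\operatorname{tr}R_k$ has $L^8$ norm at most $C\|R_k\|_{HS}/n$. Moreover,
$$\|R_k\|_{HS}\le(n\operatorname{Im}\hat g/y)^{1/2}+1/y\le\sqrt n\,(3+|\hat g-g|/y),\qquad|n^{-1}\operatorname{tr}R_k-\hat g|\le n^{-1/2}.$$
Hence $Q\le Cn^{-1/2}+C\|\hat g-g\|_8\le Cn^{-1/2}+C\sqrt{\kappa_0}\,Q$. For small $\kappa_0$ this yields $Q\le Cn^{-1/2}\le Cy$, so (12) is at most $C\kappa$. The same martingale decomposition, applied to $R$, gives $\hat\kappa\le n^{-1}\sum_kED_k^2\le C\kappa$.

For the second bound, $Rv_j=R_jv_j/(1+\gamma_jq_j)$ implies
$$(1+\gamma_jg)Rv_j=R_jv_j+(g-q_j)\gamma_jRv_j,\qquad\gamma_j\|Rv_j\|\le\frac1{y\|R_jv_j\|}.\tag{13}$$
At least $n/2$ eigenvalues of $G_j$ are at most $2\operatorname{tr}G_j/n$. If $\Pi$ is their spectral projection, then
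$$\|R_jv_j\|\ge\frac{\|\Pi v_j\|}{4+2\operatorname{tr}G_j/n}.$$
Given $G_j$, the variable $n\|\Pi v_j\|^2$ is chi-squared with at least $n/2$ degrees of freedom. Also $\|\operatorname{tr}G_j\|_8\le Cn$. Thus $\|R_jv_j\|^{-1}$ has bounded $L^8$ norm.

In addition, $\|R_jv_j\|^2\le2+|q_j-g|/y$. Hölder's inequality in (13) therefore gives $|\gamma_j-\omega|\,\|Rv_j\|_4\le C+CQ/y\le C$. Inserting this bound in (13) again,
$$\|(1+\gamma_jg)Rv_j-gv_j\|_2\le\big(n^{-1}E\|R_j-gI\|_{HS}^2\big)^{1/2}+\frac{C\gamma_j}{\sqrt n\,|\gamma_j-\omega|}\le C\sqrt\kappa.$$
Here we used $n^{-1}E\|R_j-gI\|_{HS}^2\le2\hat\kappa+2ED_j^2/n$. The left side equals $\|(\gamma_j-\omega)Rv_j-v_j\|_2$, which proves (11). Finally, decrease $\kappa_0$ so that $C_0\kappa_0\le1/20$. $\square$

**Proof of Proposition 1.** Fix $x\ge x_0$. As $y\to\infty$, we have $\omega/z\to1$, $\hat\kappa\to0$ and $\kappa+|\omega|^2/(ny^2)\to1/n<\kappa_0$. Decrease $y$ until the last quantity first equals $\kappa_0$. By Lemma 1 and continuity, $\hat\kappa\le1/20$ and $|\omega|\ge x/4$ along the way. The descent therefore stops at a height $y_x>0$, which is a Borel function of $x$.

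Write $z_x,\omega_x,\kappa_x$ for the values at this point, and define
$$\pi_k(x)=\frac{\gamma_k^2}{n\kappa_x|\gamma_k-\omega_x|^2}.$$
These functions sum to one. We need two facts about the points $\omega_x$.

First, $1+\omega/(t-z)$ has mean zero under $\rho/n$, so
$$\omega-\omega'=(z-z')\Big\{1+\frac1n\int\Big(1+\frac\omega{t-z}\Big)\Big(1+\frac{\omega'}{t-z'}\Big)\rho(dt)\Big\}.$$
By the Cauchy–Schwarz inequality,
$$|z_x-z_{x'}|\le2|\omega_x-\omega_{x'}|.\tag{14}$$
Second, $\kappa_x\le1$ and (3) imply $|\gamma_j-\omega_x|\ge\delta_j$. Hence
$$\max(|\gamma_j-\omega_x|,|\gamma_k-\omega_x|)\ge\tfrac14(|\gamma_j-\gamma_k|+\delta_j+\delta_k).\tag{15}$$
We bound the integrals in (4) separately on $A=\{x:\kappa_x\ge\kappa_0/2\}$ and on its complement.

*The set $A$.* Suppose $A$ is nonempty and fix $k$. Choose $x'\in A$ with $|\gamma_k-\omega_{x'}|\le2\inf_{x\in A}|\gamma_k-\omega_x|$. By (10) and (14), every $x\in A$ satisfies
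$$|x-z_{x'}|\le y_x+2|\omega_x-\omega_{x'}|\le7|\gamma_k-\omega_x|.$$
Thus, on $A$,
$$\pi_k(x)\le\frac{C\gamma_k^2}n\min\big(|x-z_{x'}|^{-2},\,|\gamma_k-\omega_{x'}|^{-2}\big).$$
By (10),
$$\int_A\pi_k\,d\rho\le\frac{C\gamma_k^2}{\max(|\omega_{x'}|,|\gamma_k-\omega_{x'}|)^2}\le C.$$
By (11), $\int|t-z_{x'}|^{-2}\nu_j(dt)\le C|\gamma_j-\omega_{x'}|^{-2}$. Together with (15), this gives $\int_A\pi_k\,d\nu_j\le Cp_{jk}$.

*The complement of $A$.* Here $y_x\asymp\operatorname{Im}\omega_x\asymp|\omega_x|/\sqrt n$. Partition this set into cells $U$ according to the sign of $\operatorname{Re}\omega_x$ and the integer $i_U=\lfloor\sqrt n\log|\omega_x|\rfloor$. Choose a point $x_U$ in each nonempty cell, and use the subscript $U$ for values at that point.

For $x\in U$ we have $|\omega_x-\omega_U|\le Cy_U$. Hence $|\gamma-\omega_x|\asymp|\gamma-\omega_U|$ for all real $\gamma$, and so $\pi_k(x)\le C\pi_k(x_U)$. By (14), $|x-z_U|\le C_1y_U$ for an absolute constant $C_1$. We claim that
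$$\rho(U)\le C\kappa_U,\qquad\nu_j(U)\le\frac{C\kappa_Uy_U^2}{|\gamma_j-\omega_U|^2}.$$
The first bound follows from (11), since $|1+\omega_U/(x-z_U)|\ge c\sqrt n$ on $U$. The second follows from (11) if $|\gamma_j-\omega_U|\ge2C_1y_U$. Otherwise $\gamma_j\ge|\omega_U|/2$, the $j$th term of $\kappa_U$ is at least $c$, and the bound follows from $\nu_j(U)\le1$. Therefore
$$\int_U\pi_k\,d\rho\le\frac{C\gamma_k^2}{n|\gamma_k-\omega_U|^2},\qquad\int_U\pi_k\,d\nu_j\le\frac{C\gamma_k^2|\omega_U|^2}{n^2|\gamma_k-\omega_U|^2|\gamma_j-\omega_U|^2}.\tag{16}$$

Since $|\omega_U|\ge\operatorname{tr}\Gamma/n$, at most $C\sqrt n\log n$ cells have $|\omega_U|\le2\operatorname{tr}\Gamma$. Over these cells, for every $\gamma>0$,
$$\sum_U\frac{\gamma^2+|\omega_U|^2}{n|\gamma-\omega_U|^2}\le C.$$
Indeed, a cell with $|\omega_U|\notin[\gamma/2,2\gamma]$ contributes at most $C/n$, and any other cell contributes at most $C(1+|i_U-\sqrt n\log\gamma|)^{-2}$. With (15), this shows that the two bounds in (16) sum over these cells to at most $C$ and $Cp_{jk}$.

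Over the remaining cells, $\sum_U|\omega_U|^{-2}\le C\sqrt n/(\operatorname{tr}\Gamma)^2$. Their contributions are thus at most $C$ and $C\gamma_k^2/\{n(\operatorname{tr}\Gamma)^2\}$. The latter is at most $Cp_{jk}$, because $\delta_j\le\operatorname{tr}\Gamma$ for all $j$. $\square$

The next two lemmas are standard in substance. We write $\|f\|^2=\sum_i\|f_i\|^2$.

**Lemma 2.** *Suppose $E(\|\hat f-f\|^2\mid X_1,\dots,X_n)\le C(\|f\|^2+nA)$ for a number $A\ge0$. Then the predictor given by (7) satisfies*
$$\mathcal R(\hat Y,B)\le C\big(n^{-1}E\|\hat f-f\|^2+x_0\|B\|_{HS}^2+A/n\big).$$

**Proof.** Let $\Gamma_n=n^{-1}\sum_iX_i\otimes X_i$. The normal equation reads $(\hat B-B)(\Gamma_n+x_0)=n^{-1}\sum_i(\hat f_i-f_i)\otimes X_i-x_0B$. It gives
$$\|(\hat B-B)(\Gamma_n+x_0)^{1/2}\|_{HS}\le n^{-1/2}\|\hat f-f\|+x_0^{1/2}\|B\|_{HS}.$$
We use the following bound of Koltchinskii and Lounici (2017). If a Gaussian covariance has norm at most one and trace at most $t$, where $1\le t\le n$, then its sample version is within $C\sqrt{t/n}$ of it in operator norm with probability at least $1-e^{-t}$.

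Apply this to $(\Gamma+C_2x_0)^{-1/2}X$ with $t=n/(4C_2)$ and a large absolute constant $C_2$. It follows that $\Gamma\preceq2\Gamma_n+C_2x_0$ outside an event of probability $e^{-cn}$, which gives the first two terms. On that event, use $\Gamma\preceq n(\Gamma_n+x_0)$. The $L^2$ norm of $\|f\|^2/n$ is at most $C\operatorname{tr}\Gamma\,\|B\|_{HS}^2$, so the event contributes at most $Cne^{-cn/2}(\operatorname{tr}\Gamma\,\|B\|_{HS}^2+A)$. $\square$

**Lemma 3.** *Let $Z$ have $k$ independent $N(0,\Sigma')$ rows, where $\operatorname{tr}\Sigma'$ and $k\|\Sigma'\|_{op}$ are at most $\operatorname{tr}\Sigma$. Let $A$ be fixed, with singular values $\sigma_i(A)$. If $\hat A$ is obtained by soft-thresholding the singular values of $A+Z$ at $t=2\sqrt{\operatorname{tr}\Sigma}$, then*
$$E\|\hat A-A\|_{HS}^2\le C\operatorname{tr}\Sigma+C\sum_i\min\{\operatorname{tr}\Sigma,\sigma_i^2(A)\}.$$

**Proof.** Chevet's inequality gives $E\|Z\|_{op}\le t$, and the Gaussian Poincaré inequality gives $\operatorname{Var}\|Z\|_{op}\le\|\Sigma'\|_{op}$. Let $Z'$ be $Z$ with its singular values capped at $t$. Then $E\|Z-Z'\|_{HS}^2\le k\|\Sigma'\|_{op}$. Soft thresholding is a contraction, so we may replace $Z$ by $Z'$.

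Now $\|\hat A-A\|_{op}\le2t$ and $\sigma_i(\hat A)\le\sigma_i(A)$. Thus $\sigma_{2i}(\hat A-A)\le\sigma_{2i-1}(\hat A-A)\le2\min\{t,\sigma_i(A)\}$. $\square$

**Proof of Theorem 1.** *Upper bound.* Take $\hat f=H_B(Y_i)_{i\le n}$, and note that $0\preceq H_B\preceq I$. We have $f=\sqrt n\sum_jv_j\otimes\theta_j$. Changing the sign of $v_j$ leaves $G$ unchanged, so cross terms vanish in $E\|(I-H_B)f\|^2$. Since $\gamma_jv_jv_j^{\mathsf T}\preceq G$, we have $\gamma_j\nu_j([0,x_0))\le x_0$. Convexity and Proposition 1 now give
$$\begin{aligned}\frac1nE\|(I-H_B)f\|^2+\tau E\operatorname{tr}H_B^2&\le x_0\|B\|_{HS}^2+C\sum_k\Big\{\sum_jp_{jk}\|(I-W_k)\theta_j\|^2+\tau\|W_k\|_{HS}^2\Big\}\\&\le x_0\|B\|_{HS}^2+C\{\mathcal S_\tau(B)+\mathcal M_\tau(B)\}.\end{aligned}\tag{17}$$
The last step uses $p_{kk}\le1$, (5) and subadditivity. The left side equals $n^{-1}E\|\hat f-f\|^2$. Because $\operatorname{tr}H_B^2\le n\sup_k\|W_k\|_{HS}^2$, Lemma 2 applies with $A=n\{\mathcal S_\tau(B)+\mathcal M_\tau(B)\}$.

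*Lower bound for the sign cost.* Let $\hat Y$ be coordinate-free with finite risk $\mathcal R$. We may assume that it takes values in the range of $P$, which we identify with $\mathbb R^d$. Write
$$Y_t=\sum_j\xi_{tj}\theta_j+\sigma\varepsilon_t,\qquad t\le n,$$
with standard normal scores $\xi_{tj}$ and standard normal vectors $\varepsilon_t$. Let $\xi_j^*=\xi_{n+1,j}$ be the scores of $X^*$. Put $\hat\theta_j=E^*(\xi_j^*\hat Y)$, where $E^*$ averages over $X^*$ only. By Bessel's inequality, $\mathcal R\ge\sum_jE\|\hat\theta_j-\theta_j\|^2$.

Changing the sign of the $j$th score of all $n+1$ curves preserves their Gram matrix. Hence $E\|\hat\theta_j-\theta_j\|^2=E'\|\hat\theta_j+\theta_j\|^2$, where $E'$ refers to the model with $\theta_j$ replaced by $-\theta_j$. If $\|\theta_j\|^2\le\tau$, the Kullback–Leibler divergence between the two training laws is $2\|\theta_j\|^2/\tau\le2$. The integral of the minimum of their densities is then at least $e^{-2}/2$ (Tsybakov, 2009, Lemma 2.6). It follows that $E\|\hat\theta_j-\theta_j\|^2\ge\|\theta_j\|^2/(2e^2)$. Thus $\mathcal S_\tau^-(B)\le15\mathcal R$.

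*Lower bound for the mixing cost.* Let $\zeta_j=\sum_{t\le n}\xi_{tj}\varepsilon_t$. For $j<k$ and any $i$, put
$$\chi_{ijk}=\xi_i^*\sum_{t\le n+1}\xi_{tj}\xi_{tk}-I\{i=j\}\xi_k^*-I\{i=k\}\xi_j^*.$$
Define
$$\bar\theta_i=E(\xi_i^*\hat Y),\qquad J_{ij}=\sigma^{-1}E(\xi_i^*\,\hat Y\otimes\zeta_j),\qquad w_{jk}=\big(E(\chi_{ijk}\hat Y)\big)_{i\ge1}.$$
We regard $\theta$, $\bar\theta$ and $w_{jk}$ as elements of $\ell_2(\mathbb R^d)$, and $J=(J_{ij})$ as an operator on that space.

The variables $\xi_i^*$, the coordinates of the $\xi_i^*\zeta_j$, and the $\chi_{ijk}$ form three mutually orthogonal families. The first is orthonormal, and the second is orthogonal with variance $n$. The Gram operator of the third has norm at most $n+3$. Indeed, the sums over $t\le n$ are orthogonal with variance $n$. What remains of $\chi_{ijk}$ is a Hermite monomial in $\xi^*$, which either has variance one and occurs for three triples, or has variance two and occurs for one. Bessel's inequality therefore gives
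$$\mathcal R\ge\|\bar\theta-\theta\|^2+\tau\|J\|_{HS}^2+\frac1{n+3}\sum_{j<k}\|w_{jk}\|^2.\tag{18}$$

Fix $j<k$ and consider the linear flow
$$\dot\xi_{tj}=\gamma_k\xi_{tk},\qquad\dot\xi_{tk}=-\gamma_j\xi_{tj}\qquad(t\le n+1),$$
$$\dot\varepsilon_t=-\sigma^{-1}(\gamma_k\xi_{tk}\theta_j-\gamma_j\xi_{tj}\theta_k)\qquad(t\le n).$$
It moves finitely many variables and preserves Lebesgue measure. It also preserves the Gram matrix and the responses, and hence $\hat Y$. Change variables along the flow in $E(\xi_i^*\hat Y)$ and differentiate at time zero. Only $\xi_i^*$ and the Gaussian density are differentiated, which is permitted because $\hat Y$ is square integrable. We obtain
$$E\Big[\hat Y\Big\{\xi_i^*\Big((\gamma_k-\gamma_j)\sum_{t\le n+1}\xi_{tj}\xi_{tk}-\frac{\gamma_k\langle\theta_j,\zeta_k\rangle-\gamma_j\langle\theta_k,\zeta_j\rangle}{\sigma}\Big)-\dot\xi_i^*\Big\}\Big]=0.$$
For $a\in\ell_2(\mathbb R^d)$, let $L_{jk}a$ have $\gamma_ka_j$ in position $k$, $-\gamma_ja_k$ in position $j$, and zeros elsewhere. The last display, taken over all $i$, says that $L_{jk}\bar\theta-JL_{jk}\theta=(\gamma_j-\gamma_k)w_{jk}$. Equivalently,
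$$(I-J)L_{jk}\theta=L_{jk}(\theta-\bar\theta)+(\gamma_j-\gamma_k)w_{jk}.\tag{19}$$

The weights $\alpha_{jk}=p_{jk}/\gamma_k^2$ are symmetric. By (3), they satisfy $\alpha_{jk}(\gamma_j-\gamma_k)^2\le1/n$ and $\sum_{j<k}\alpha_{jk}\|L_{jk}a\|^2\le\|a\|^2$. Put
$$\mathbf V=\sum_{j<k}\alpha_{jk}\,L_{jk}\theta\otimes L_{jk}\theta.$$
Take $W=J$ in (5), and use (19) and then (18):
$$\Phi_\tau(\mathbf V)\le2\|\bar\theta-\theta\|^2+\frac2n\sum_{j<k}\|w_{jk}\|^2+\tau\|J\|_{HS}^2\le4\mathcal R.$$

Finally, let $\mathcal I$ contain each index independently with probability $1/2$. Keep in $\mathbf V$ only the pairs with exactly one index in $\mathcal I$, and compress to the positions in $\mathcal I$. The resulting operator is block diagonal, so
$$\Phi_\tau(\mathbf V)\ge\sum_{k\in\mathcal I}\Phi_\tau\Big(\sum_{j\notin\mathcal I}p_{jk}\theta_j\otimes\theta_j\Big).$$
Given $k\in\mathcal I$, the inner sum and its complement in $V_k$ have the same law. By subadditivity, the right side has expectation at least $\mathcal M_\tau(B)/4$. Hence $\mathcal M_\tau(B)\le16\mathcal R$. $\square$

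**Proof of Theorem 2.** Let $m=\#\{j:s_j>\lambda_n\}$, so that $m\operatorname{tr}\Sigma/n\le\lambda_n$ by (2). For $B=FK^{1/2}$, write $\|B\|_\Gamma^2=E\|BX\|^2=\|FT^{1/2}\|_{HS}^2$. If $B\in\mathcal B_K$, restricting $F$ to the span of $e_1,\dots,e_m$ changes $B$ by at most $\sqrt{\lambda_n}$ in this norm, and leaves an operator of rank at most $m$. Viewing $f$ as a matrix with $n$ rows, we conclude that
$$E\sum_i\min\{\operatorname{tr}\Sigma,\sigma_i^2(f)\}\le m\operatorname{tr}\Sigma+n\lambda_n\le2n\lambda_n.\tag{20}$$

We estimate $f$ separately on the range of each nonzero $P_\ell$ and on the orthogonal complement of these ranges. On the complement, the noise covariance has norm at most $\|\Sigma\|_{op}/n$. There we apply Lemma 3 with $k=n$. By (20), this contributes at most $C(\lambda_n+\eta_n)$ to $n^{-1}E\|\hat f-f\|^2$.

On the range of $P_\ell$, of dimension $d_\ell$, add independent noise to make the noise covariance equal to $n\tau_\ell P_\ell$. The restricted operators in $P_\ell\mathcal B_K$ form an ellipsoid with semi-axes $\sqrt{s_j}>\sqrt{\lambda_n}$, each repeated $d_\ell$ times. Comparing volumes shows that $P_\ell\mathcal B_K$ contains a $\sqrt{2\lambda_n}$-net $\mathcal N_\ell$ in the norm $\|\cdot\|_\Gamma$ with
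$$\log|\mathcal N_\ell|\le d_\ell\sum_{j\le m}\log\big(3\sqrt{s_j/\lambda_n}\big).$$
Let $\mathcal C_\ell=\{0\}\cup\bigcup_{0\le i\le\ell}2^{-i}\mathcal N_\ell$. Since $\sum_\ell d_\ell\tau_\ell\le2\operatorname{tr}\Sigma/n$,
$$\sum_\ell\tau_\ell(1+\log|\mathcal C_\ell|)\le C(\lambda_n^++\eta_n).\tag{21}$$

For each $B'\in\mathcal C_\ell$, form (6) with $\tau=\tau_\ell$, and let $\Pi_{B'}$ be the spectral projection of $H_{B'}$ for $(1/2,1]$. Then $I-\Pi_{B'}\preceq4(I-H_{B'})^2$ and $\Pi_{B'}\preceq4H_{B'}^2$. So (17), with $B'$ in place of $B$, holds for $\Pi_{B'}$ up to a factor of four.

Conditionally on the $X_i$, select one of these projections by penalized least squares. Theorem 4.2 of Massart (2007), with equal weights, gives the following guarantee. Given $N$ fixed projections, a signal $f$ and Gaussian white noise of variance $\sigma^2$, the selected estimator has mean squared error at most
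$$C\min_\Pi\{\|(I-\Pi)f\|^2+\sigma^2\operatorname{tr}\Pi\}+C\sigma^2(1+\log N).$$

Fix $B=FK^{1/2}\in\mathcal B_K$. Let $i_\ell$ be the largest $i\le\ell$ with $\|P_\ell F\|_{HS}\le2^{-i}$. Then
$$\sum_\ell4^{-i_\ell}\le\sum_\ell(4\|P_\ell F\|_{HS}^2+4^{-\ell})<9.$$
Choose $B_\ell'\in2^{-i_\ell}\mathcal N_\ell$ within $2^{-i_\ell}\sqrt{2\lambda_n}$ of $P_\ell B$. Then $\sum_\ell B_\ell'\in3\mathcal B_K$ and $\sum_\ell\|P_\ell B-B_\ell'\|_\Gamma^2\le18\lambda_n$. Using these candidates in the selection bound, together with (17) and (21), gives
$$\frac1nE\|\hat f-f\|^2\le C(\lambda_n^++\eta_n)+C\sum_\ell\{\mathcal S_{\tau_\ell}(B_\ell')+\mathcal M_{\tau_\ell}(B_\ell')\}.$$
Since $\sum_\ell\tau_\ell\le2\tau_0$, the last sum is at most $9(\bar{\mathcal S}_n+\bar{\mathcal M}_n)$.

The zero projection is always a candidate, so Lemma 2 applies with $A=\lambda_n^++\eta_n$. The estimate $\hat f$ uses the predictor curves only through $G$, so the resulting predictor is coordinate-free. $\square$

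**Proof of Theorem 3.** Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with eigenfunctions $\psi_i$. Fix $m$ with $s_m>0$, and put $t^2=\min\{s_m/(m\operatorname{tr}\Sigma),1/n\}$. For every choice of signs,
$$F=t\sum_i\sum_{j\le m}\pm\sqrt{\mu_i/s_j}\ \psi_i\otimes e_j$$
satisfies $\|F\|_{HS}\le1$. The coefficient of $\langle Y,\psi_i\rangle$ on the standard normal score $s_j^{-1/2}\langle K^{1/2}X,e_j\rangle$ is $\pm t\sqrt{\mu_i}$. Changing one sign gives divergence $2nt^2\le2$. Average over the signs, and use Bessel's inequality and the two-point bound from the proof of Theorem 1. Every predictor, coordinate-free or not, then has maximal risk at least $cmt^2\operatorname{tr}\Sigma$. Maximizing over $m$ gives $c\lambda_n$.

Next let $B\in\mathcal B_K$, so that $P_\ell B\in\mathcal B_K$. Data with noise covariance $\Sigma$ can be generated from data with noise covariance $n\tau_\ell P_\ell/2$ by adding independent noise. Theorem 1 therefore gives $\mathcal R_n(K)\ge c\mathcal M_{\tau_\ell}(P_\ell B)$. Averaging over the nonzero $P_\ell$ gives the term $\bar{\mathcal M}_n/N_\Sigma$. The same argument, with coefficient $\psi_1\otimes b$ and noise covariance $\mu_1\psi_1\otimes\psi_1$, gives (8).

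It remains to bound $\bar{\mathcal S}_n$. Let $F=\sum_ic_ia_i\otimes g_i$ be a singular value decomposition, and put $b=K^{1/2}\sum_i\pm c_ig_i$ with independent random signs. This $b$ is admissible in (8). The Rademacher series $t_k=\gamma_k^{1/2}\langle b,\varphi_k\rangle$ has variance $\|\theta_k\|^2$, so the Paley–Zygmund inequality gives $P(t_k^2\ge\|\theta_k\|^2/4)\ge3/16$. Hence, for some choice of signs,
$$\sum_k\min(t_k^2,\tau_0)\ge c\,\mathcal S_{\tau_0}(B).$$

By (8), the terms with $t_k^2\le\tau_0$ sum to at most $C\mathcal R_n(K)$. For each $i\ge1$, so do the terms with $2^{i-1}\tau_0<t_k^2\le2^i\tau_0$, by (8) applied to $2^{-i/2}b$. Since $t_k^2\le s_1$, at most $C\Lambda$ values of $i$ occur. Thus $\bar{\mathcal S}_n\le C\Lambda\mathcal R_n(K)$.

If the $\varphi_j$ are eigenfunctions of $K$, we can instead shrink each $t_k^2$ to $\min(t_k^2,\tau_0)$ without leaving the ball. One application of (8) then suffices. $\square$

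**Proof of Theorem 4.** Let $\Pi$ project onto $u_1,\dots,u_{k_0}$, the leading eigenvectors of $G$. Apply Lemma 3 conditionally on the $X_i$, and then (20). This gives $n^{-1}E\|\hat f-\Pi f\|^2\le C(\lambda_n+\eta_n)$.

If $k_0=n$, then $\Pi f=f$. Otherwise $n^{-1}\|(I-\Pi)f\|^2\le\hat\gamma_{k_0+1}\|B\|_{HS}^2$, and the Gaussian norm bounds used in Lemma 3 give
$$E\hat\gamma_{k_0+1}\le E\Big\|\sum_{k>k_0}\gamma_kv_kv_k^{\mathsf T}\Big\|_{op}\le C\Big(\gamma_{k_0+1}+\frac{\operatorname{tr}\Gamma}n\Big).$$
Since $\|B\|_{HS}^2\le\|K\|_{op}$, Lemma 2 with $A=\operatorname{tr}\Sigma/n$ proves the theorem.

The unrestricted upper bound stated after (2) follows in the same way. Project the responses onto the $m$ vectors $(\langle K^{1/2}X_i,e_j\rangle)_{i\le n}$, with $m$ as in the proof of Theorem 2. Then $n^{-1}E\|\hat f-f\|^2\le2\lambda_n$, and Lemma 2 applies with $A=\lambda_n$. $\square$

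## References

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* 34, 122–148.

Argyriou, A., Evgeniou, T. and Pontil, M. (2008). Convex multi-task feature learning. *Machine Learning* 73, 243–272.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Baxter, J. (2000). A model of inductive bias learning. *J. Artificial Intelligence Res.* 12, 149–198.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39, 1282–1309.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107, 1201–1216.

Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional linear regression with functional outputs. *Bernoulli* 19, 2627–2651.

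Delaigle, A. and Hall, P. (2012). Methodology and theory for partial least squares applied to functional data. *Ann. Statist.* 40, 322–352.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35, 70–91.

Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Kim, J., Fu, H., Bartlett, P., Lee, J. D. and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 233–264.

Lian, H. (2015). Minimax prediction for functional linear regression with functional responses in reproducing kernel Hilbert spaces. *J. Multivariate Anal.* 140, 395–402. arXiv:1211.4080.

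Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *Proc. 21st International Conference on Machine Learning*.

Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *J. Amer. Statist. Assoc.* 113, 1601–1611.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

Warmuth, M. K., Kotłowski, W., Jones, M. and Amid, E. (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Statist.* 38, 3412–3444.
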